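# ERM and Online Schemes for Kernel Quantile Regression with Strongly Mixing Samples

Claude

*Autonomous unpublished manuscript*

We study quantile regression with a bounded Mercer kernel and $m$ identically distributed, strongly mixing observations. Online gradient descent on a smoothed pinball loss is run on $n$ observations spaced $b$ apart. After a Gaussian perturbation of the order of the step size, its output is within total variation distance $3n\alpha(b)$ of the output for independent data, whatever the kernel. If $\alpha(k)=O(k^{-s})$, its expected excess risk relative to the unit ball is $O(m^{-s/(2s+2)})$, with no capacity or noise condition. In contrast, for median regression without a noise condition, there are kernels of arbitrarily small capacity exponent for which ERM over the unit ball has only a logarithmic worst-case rate, however large $s$ is. Under geometric mixing, ERM over the unit ball keeps its known rates for independent data up to logarithms.

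## 1. Introduction

This paper concerns kernel quantile regression with dependent data. Let $X$ be a compact metric space, $Y=[-1,1]$, and $\rho$ a distribution on $Z=X\times Y$ with marginal $\rho_X$. For $\tau\in(0,1)$, the pinball loss and the generalization error are

$$L_\tau(u)=\max\{\tau u,(\tau-1)u\},\qquad \mathcal E_\tau(f)=\int_Z L_\tau(y-f(x))\,d\rho .$$

A function $f_{\tau,\rho}$ whose values are conditional $\tau$-quantiles minimizes $\mathcal E_\tau$.

Let $K$ be a Mercer kernel with $K(x,x)\le1$, let $K_x=K(x,\cdot)$, and let $\mathscr H$ be the closed unit ball of the reproducing kernel Hilbert space (RKHS) $\mathscr H_K$. Given observations $z_i=(x_i,y_i)$ with law $\rho$, empirical risk minimization (ERM) returns

$$f_{\mathbf z}\in\arg\min_{f\in\mathscr H}\frac1m\sum_{i=1}^mL_\tau(y_i-f(x_i)).\tag{1}$$

Xiang [1] derived learning rates for ERM from independent samples and asked what happens under dependent sampling.

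Under $\beta$-mixing, well separated observations can be coupled with independent ones. This gives rates for both ERM and online algorithms [2, 3]. Under the weaker condition of strong mixing, such a coupling fails in infinite dimension [4]. Least squares can still be treated by operator methods [5].

For the pinball loss, two approaches are in use. The first combines exponentially fast mixing with covering numbers in $C(X)$ [6, 7]; see [8] for a recent empirical process theorem under geometric mixing. The second is the stability argument of [9] for the scheme with penalty $\lambda\|f\|_K^2$. It allows polynomial mixing and every bounded kernel. Its bound has order at least $\lambda+\lambda^{-1}m^{-1/2}$, so it never gives more than $m^{-1/4}$. We know of no better bound in this generality, whereas independent data give $m^{-1/2}$.

We use the smoothed loss

$$L_{\tau,h}(u)=\tau u+h\log(1+e^{-u/h}),\qquad 0\le L_{\tau,h}-L_\tau\le h\log2,$$

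which appears in [10]. Fix a step size $\eta>0$ and an integer gap $1\le b\le m$. Put $h=2\eta$ and $n=\lfloor m/b\rfloor$. The *online scheme* is

$$f_1=0,\qquad f_{t+1}=f_t+\eta L_{\tau,h}'\big(y_{tb}-f_t(x_{tb})\big)K_{x_{tb}},\qquad \bar f=\frac1n\sum_{t=1}^nf_t.\tag{2}$$

Our main result is that the slightly perturbed *output* of (2) can be coupled with its counterpart for independent data, even when the sample cannot. This gives power indices that tend to $1/2$ as the mixing order grows. We also show that, without a noise condition, scheme (1) can have worst-case power index zero under every polynomial mixing rate. A separation between ERM and online learning is known in general stochastic convex optimization [11], but it cannot occur for kernel balls and Lipschitz losses with independent data.

## 2. Mixing Condition and Main Results

Throughout, every $z_i$ has law $\rho$. The upper bounds do not require stationarity.

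**Definition 1.** For two $\sigma$-fields, let $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|\mathbf P(A\cap B)-\mathbf P(A)\mathbf P(B)|$. The strong mixing coefficients of the sample are

$$\alpha(k)=\sup_j\alpha\big(\sigma(z_i:i\le j),\ \sigma(z_i:i\ge j+k)\big).$$

Let $\{e_i\}$ be an orthonormal basis of $\mathscr H_K$. Put $G=\sum_i g_ie_i$, where the $g_i$ are independent standard normal variables, independent of all samples. The series converges in $L^2_{\rho_X}$, and $\mathbf E\|G\|^2_{L^2_{\rho_X}}\le1$.

**Theorem 2.** *Let $\bar f'$ be the output of (2) for a sample drawn independently from $\rho$. For every Borel set $A\subset L^2_{\rho_X}$,*

$$\big|\mathbf P(\bar f+hG\in A)-\mathbf P(\bar f'+hG\in A)\big|\le3n\,\alpha(b).$$

Up to the factor 3, this is the usual coupling bound for $\beta$-mixing, with $\alpha$ in place of $\beta$.

**Theorem 3.** *The output of (2) satisfies*

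$$\mathbf E\,\mathcal E_\tau(\bar f)\le\inf_{f\in\mathscr H_K}\Big\{\mathcal E_\tau(f)+\frac{\|f\|_K^2}{2\eta n}\Big\}+\eta\big(4+10n\alpha(b)\big).\tag{3}$$

*If $\alpha(k)\le c_0k^{-s}$ for some $s>0$, the choice $b=\lceil m^{1/(s+1)}\rceil$, $\eta=n^{-1/2}$ gives*

$$\mathbf E\,\mathcal E_\tau(\bar f)-\min_{f\in\mathscr H}\mathcal E_\tau(f)\le(9+20c_0)\,m^{-s/(2s+2)}.\tag{4}$$

The index in (4) exceeds $1/4$ for every $s>1$. No algorithm can have an index above $1/2$ in this generality, even for independent data. This follows from the usual two-point argument, with a single input, labels $\pm1$, and $\mathbf P(y=-1)=\tau\pm cm^{-1/2}$.

We turn to ERM. Let $\mathcal N_2(\mathscr H,\varepsilon)$ be the supremum, over all empirical measures on $X$, of the $L^2$ covering number of $\mathscr H$. The capacity condition of [1] is that, for some $a>0$ and $\iota\in(0,2)$,

$$\log\mathcal N_2(\mathscr H,\varepsilon)\le a\varepsilon^{-\iota}\qquad\text{for all }\varepsilon>0.\tag{5}$$

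**Theorem 4.** *Let $\tau=1/2$ and $\iota\in(0,2)$. There are $X$, $K$ and $C_\iota>0$ such that (5) holds, even for covering numbers in $C(X)$, and the following is true.*

*Let $\omega$ be nondecreasing, with $\log k\le\omega(k)\le\sqrt k$ for large $k$. For each sufficiently large $m$, there is a strictly stationary sequence with $\alpha(k)\le e^{-\omega(k)}$ for all $k\ge3$, for which $0$ is a conditional median function. With probability at least $1/100$, the minimizer in (1) is unique and*

$$\mathcal E_\tau(f_{\mathbf z})-\mathcal E_\tau(0)\ge\omega(m^3)^{-C_\iota}.$$

The sequence depends on $m$, so Theorem 4 concerns bounds that are uniform over distributions, as (4) is. Geometric mixing removes the obstruction. To state fast rates in that case, we recall the noise condition of [12].

**Definition 5.** Let $p\in(0,\infty]$ and $q>1$, and suppose $f_{\tau,\rho}$ is unique. The distribution $\rho$ has a $\tau$-quantile of *$p$-average type $q$* if the following holds. For almost every $x$ there are $a_x\in(0,2]$ and $b_x>0$ such that, for $0<u\le a_x$, both open intervals of length $u$ adjacent to $f_{\tau,\rho}(x)$ have conditional probability at least $b_xu^{q-1}$. Moreover, $\gamma(x)=b_xa_x^{q-1}$ satisfies $\gamma^{-1}\in L^p_{\rho_X}$.

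**Theorem 6.** *Assume $\alpha(k)\le e^{-ck}$ for some $c>0$. Let $m\ge2$, $0<\delta<1$ and $\Lambda=\log(2m/\delta)$.*

*(i) With confidence $1-\delta$,*

$$\mathcal E_\tau(f_{\mathbf z})-\min_{f\in\mathscr H}\mathcal E_\tau(f)\le C\Lambda^5m^{-1/2},$$

*where $C$ depends only on $c$.*

*(ii) Assume also (5), the condition of Definition 5, and $f_{\tau,\rho}\in\mathscr H$. Put $r=pq/(p+1)$ and $\theta=\min\{2/q,\ p/(p+1)\}$. With confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_{\tau,\rho}\|_{L^r_{\rho_X}}\le C\Lambda^{10/q}m^{-\vartheta},\qquad\vartheta=\frac{2}{q(4-2\theta+\iota\theta)},$$

*where $C$ depends only on $c,a,\iota,p,q$ and $\|\gamma^{-1}\|_{L^p_{\rho_X}}$.*

The index $\vartheta$ is the one obtained in [1, Theorem 4] for independent samples.

**Example 7.** Take $\omega(k)=s\log k$ with $s\ge1$. For the kernel of Theorem 4, the worst-case excess risk of ERM is at least a negative power of $\log m$. The online scheme achieves $O(m^{-s/(2s+2)})$.

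**Example 8.** Take $\omega(k)=\log^2k$. Then (4) applies for every $s$, so the minimax power index of the excess risk is exactly $1/2$. For the kernel of Theorem 4, the power index of ERM is exactly $0$.

## 3. Error Analysis

We repeatedly use the following covariance inequality, which goes back to Dehling and Philipp [13].

**Lemma 9.** *If $U,V$ take values in a separable Hilbert space, with $\|U\|\le u$ and $\|V\|\le v$, then*

$$|\mathbf E\langle U,V\rangle-\langle\mathbf EU,\mathbf EV\rangle|\le8uv\,\alpha(\sigma(U),\sigma(V)).$$

*Proof.* By approximation we may assume that both variables take finitely many values. The matrix $\mathbf P(U=\cdot,V=\cdot)-\mathbf P(U=\cdot)\mathbf P(V=\cdot)$ has $\ell^\infty\to\ell^1$ norm at most $4\alpha$. Apply Grothendieck's inequality, whose constant is less than 2. □

### 3.1. Stability of the Online Steps

Small gradient steps for a smooth convex loss are nonexpansive [14]. We need a stronger property that can be combined with Lemma 9.

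Let $\mathbb B$ be the open unit ball of $\mathscr H_K$. Call a kernel *positive* if it is positive semidefinite. Sums and products of positive kernels are positive. Let $\mathbb H$ be the separable RKHS on $\mathbb B$ with kernel

$$\Gamma(v,v')=\frac{\langle v,v'\rangle}{1-\langle v,v'\rangle}=\sum_{j\ge1}\langle v,v'\rangle^j.$$

Kernels of this form were used for learning halfspaces in [15]. Let $\mathcal S$ be the set of maps $S:\mathbb B\to\mathbb B$ for which

$$\Delta_S(v,v')=\frac{\langle v,v'\rangle-\langle Sv,Sv'\rangle}{1-\langle v,v'\rangle}$$

is positive. It contains the identity and the zero map. The next lemma follows the kernel proof of Littlewood's subordination principle [16].

**Lemma 10.** *The set $\mathcal S$ is closed under compositions and convex combinations. For $S\in\mathcal S$, the kernel $\Gamma(v,v')-\Gamma(Sv,Sv')$ is positive.*

*Proof.* For compositions, use

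$$1+\Delta_{S\circ T}(v,v')=\big(1+\Delta_S(Tv,Tv')\big)\big(1+\Delta_T(v,v')\big).$$

For a convex combination $S=\sum_ic_iS_i$, use

$$\Delta_S(v,v')=\sum_ic_i\Delta_{S_i}(v,v')+\frac{\sum_ic_i\langle S_iv-Sv,\ S_iv'-Sv'\rangle}{1-\langle v,v'\rangle}.$$

Finally, $\Gamma(v,v')-\Gamma(Sv,Sv')=\Delta_S(v,v')/(1-\langle Sv,Sv'\rangle)$. □

Write $T_z(f)=f+\eta L'_{\tau,h}(y-f(x))K_x$ for one step of (2).

**Lemma 11.** *For every $z\in Z$ and $f\in\mathscr H_K$, the map $Sv=h^{-1}\big(T_z(f+hv)-T_z(f)\big)$ belongs to $\mathcal S$.*

*Proof.* We may assume $\kappa=\|K_x\|_K>0$. Put $e=K_x/\kappa$ and write $v=ue+v_\perp$ with $v_\perp\perp e$. Then $Sv=\varphi(u)ue+v_\perp$, where

$$\varphi(u)=1-\eta\kappa^2\int_0^1L''_{\tau,h}\big(y-f(x)-th\kappa u\big)\,dt.$$

We have $1/L''_{\tau,h}(\zeta)=2h(1+\cosh(\zeta/h))$. On the complex strip $|\operatorname{Im}\zeta|\le h$, this has real part at least $2h$. Hence $L''_{\tau,h}$ is holomorphic there and $|1-4hL''_{\tau,h}|\le1$.

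Since $\eta\kappa^2\le4h$, the function $\varphi$ is holomorphic and bounded by 1 on the complex unit disc. It is real on $(-1,1)$. By Pick's theorem, $(1-\varphi(u)\varphi(u'))/(1-uu')$ is a positive kernel. Therefore

$$\Delta_S(v,v')=uu'\cdot\frac{1-\varphi(u)\varphi(u')}{1-uu'}\cdot\Big(1+\frac{\langle v_\perp,v'_\perp\rangle}{1-\langle v,v'\rangle}\Big)$$

is a product of positive kernels. Also $\|Sv\|\le\|v\|$, so $S$ maps $\mathbb B$ into itself. □

### 3.2. Comparison with an Independent Sample

**Proposition 12.** *Let $\Psi:L^2_{\rho_X}\to\mathbb R$ be Lipschitz, or bounded and Borel. Suppose $\operatorname{Var}\Psi(f+hG)\le\sigma^2$ for every $f\in\mathscr H_K$. Then*

$$|\mathbf E\Psi(\bar f+hG)-\mathbf E\Psi(\bar f'+hG)|\le5\sigma n\alpha(b).$$

*Proof.* Put $\Phi(f)=\mathbf E\Psi(f+hG)$. We first show that for $f\in\mathscr H_K$ and $S\in\mathcal S$,

$$F(v):=\Phi(f+hSv)-\Phi(f)\quad\text{satisfies}\quad\|F\|_{\mathbb H}\le\sigma.\tag{6}$$

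For $w\in\mathscr H_K$, let $D_w=\exp\big(\sum_ig_i\langle w,e_i\rangle-\|w\|_K^2/2\big)-1$. Then $\mathbf ED_w=0$ and $\mathbf ED_wD_{w'}=e^{\langle w,w'\rangle}-1$. The Cameron–Martin formula gives

$$F(v)=\mathbf E\big[(\Psi(f+hG)-\Phi(f))D_{Sv}\big].$$

Apply the Cauchy–Schwarz inequality, compare power series, and use Lemma 10. For every finite linear combination we obtain

$$\Big|\sum_ic_iF(v_i)\Big|^2\le\sigma^2\sum_{i,j}c_ic_j\big(e^{\langle Sv_i,Sv_j\rangle}-1\big)\le\sigma^2\sum_{i,j}c_ic_j\Gamma(Sv_i,Sv_j)\le\sigma^2\sum_{i,j}c_ic_j\Gamma(v_i,v_j).$$

This proves (6).

Now use Lindeberg's replacement method, starting with the *earliest* observation. Let $z'_1,\dots,z'_n$ be drawn independently from $\rho$, independently of the sample. Let $\bar f^{(t)}$ be the output for the inputs

$$z_1',\dots,z'_t,\ z_{(t+1)b},\dots,z_{nb}.$$

Fix $t$ and condition on $z'_1,\dots,z'_{t-1}$. This fixes the first $t$ iterates $f_1,\dots,f_t$ of both $\bar f^{(t-1)}$ and $\bar f^{(t)}$. It does not change the law of the original sample.

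Suppose the next iterate is set to $f_t+hv$ with $v\in\mathbb B$, and the scheme continues with $z_{(t+1)b},\dots,z_{nb}$. By Lemmas 10 and 11, each later iterate equals its value at $v=0$ plus $hS_jv$, for some $S_j\in\mathcal S$. After averaging, the output is $f^\circ+hSv$ with $S\in\mathcal S$. Both $f^\circ$ and $S$ depend only on $z_{(t+1)b},\dots,z_{nb}$. So does the function $F\in\mathbb H$ associated with them by (6).

Put $V(z)=\frac12L'_{\tau,h}(y-f_t(x))K_x$. The two outputs correspond to $v=V(z_{tb})$ and $v=V(z'_t)$. Since $\|V(z)\|_K\le1/2$, the element $U=\Gamma(V(z_{tb}),\cdot)$ has $\|U\|_{\mathbb H}\le3^{-1/2}$. The reproducing property and Lemma 9 give

$$\big|\mathbf E\Phi(\bar f^{(t-1)})-\mathbf E\Phi(\bar f^{(t)})\big|=\big|\mathbf E\langle F,U\rangle-\langle\mathbf EF,\mathbf EU\rangle\big|\le\frac{8}{\sqrt3}\,\sigma\alpha(b).$$

Remove the conditioning and sum over $t$. □

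*Proof of Theorem 2.* Take $\Psi=\mathbf 1_A$ and $\sigma=1/2$. □

*Proof of Theorem 3.* Fix $f\in\mathscr H_K$. Convexity and $|L'_{\tau,h}|\le1$ imply, for every $g\in\mathscr H_K$,

$$\|T_z(g)-f\|_K^2\le\|g-f\|_K^2-2\eta\big[L_{\tau,h}(y-g(x))-L_{\tau,h}(y-f(x))\big]+\eta^2.$$

Sum this along the iterates for independent data, take expectations, and use Jensen's inequality. We get

$$\mathbf E\,\mathcal E_\tau(\bar f')\le\mathcal E_\tau(f)+\frac{\|f\|_K^2}{2\eta n}+\frac\eta2+h\log2.$$

The functional $\mathcal E_\tau$ is convex and 1-Lipschitz on $L^2_{\rho_X}$. Proposition 12 therefore applies with $\sigma=h$, and

$$\mathbf E\,\mathcal E_\tau(\bar f)\le\mathbf E\,\mathcal E_\tau(\bar f+hG)\le\mathbf E\,\mathcal E_\tau(\bar f')+h+5hn\alpha(b).$$

Since $h=2\eta$, this proves (3). For (4), note that $n\alpha(b)\le c_0$ and $n\ge m^{s/(s+1)}/4$. □

### 3.3. A Mixing Sequence That Stays in a Subspace

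For Theorem 4 we need a stationary sequence whose past and future are almost independent, but which stays in a proper subspace for a long time.

Fix integers $J,\nu\ge2$. Let $\mathbb F$ be the field with $Q=2^\nu$ elements, and let $D=(J+1)(\nu+1)$. A *flag* is a strictly increasing chain of nonzero proper subspaces of $\mathbb F^D$. Write $\varrho(U,V)$ for the largest correlation between a function of $U$ and a function of $V$. The following estimate is of the kind used for walks on high-dimensional expanders [17].

**Lemma 13.** *Take a uniformly random flag with prescribed dimensions, and divide its members into two fixed groups of sizes $k$ and $l$. The two groups have maximal correlation at most $klQ^{-1/2}$.*

*Proof.* First consider a uniform pair $U\subset V\subset\mathbb F^N$ with dimensions $0<j<j'<N$. By inserting a random intermediate subspace, it suffices to treat $j'=j+1$.

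Put $[i]=(Q^i-1)/(Q-1)$. The Grassmann graph on $j$-dimensional subspaces has eigenvalues $Q^{i+1}[j-i][N-j-i]-[i]$ for $0\le i\le\min\{j,N-j\}$ [18, Theorem 9.3.3]. The walk $U\to V\to U'$ is obtained by adding $[N-j]I$ to the adjacency matrix and normalizing. Its eigenvalues are

$$\frac{Q^i[j+1-i][N-j-i]}{[j+1][N-j]}\le Q^{-i}.$$

Thus $\varrho(U,V)\le Q^{-1/2}$.

Conditionally on some members of a uniform flag, two further members are either independent or form such a pair in a quotient space. The law of total covariance and the Cauchy–Schwarz inequality give

$$\varrho(U,(V,V'))\le\varrho(U,V)+\max_v\varrho(U,V'\mid V=v).$$

Repeated use in both arguments proves the lemma. □

We define a Markov chain on flags $V_1\subset\dots\subset V_J$ with $\dim V_j=j(\nu+1)$. Put $V_{J+1}=\mathbb F^D$. At time $t$, draw an independent *level* $l_t$, with $\mathbf P(l_t=j)=2^{-j}$ for $1\le j\le J$ and $\mathbf P(l_t=J+1)=2^{-J}$.

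- If $l_t=j\le J$, draw $v$ uniformly from $V_{j+1}$ and put $E_t=V_j+\mathbb Fv$. Replace $V_1,\dots,V_j$ by a uniformly random chain of the same dimensions inside $E_t$.
- If $l_t=J+1$, put $E_t=\mathbb F^D$ and draw a new uniform flag.

The moves commute with $GL_D(\mathbb F)$, so the uniform law is stationary. We use the stationary chain indexed by $\mathbb Z$.

**Lemma 14.** *The sequence $(l_t,E_t)$ satisfies*

$$\alpha(k)\le\min\big\{4J^22^{-\nu/2},\ (1-2^{-J})^{k-1}\big\}.$$

*Proof.* A move of level $J+1$ between two times makes the past and the future independent. This gives the second bound.

For the first, let $\mathbf V=(V_1,\dots,V_J)$ be the flag just after time 0. By the Markov property, it suffices to bound the covariance of a $[0,1]$-valued function of $\mathbf V$ with an event determined by $(l_t,E_t)_{t\ge1}$.

Call a move of level $j\le J$ after time 0 *early* if no move of higher level has occurred since time 0. Draw $v_{j,1},\dots,v_{j,\nu}$ independently and uniformly from the initial $V_{j+1}$. Use them for the first $\nu$ early moves of level $j$.

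Let $\Omega$ be the event that, for every $j$, there are at most $\nu$ early moves of level $j$ and these $\nu$ vectors are linearly independent modulo $V_j$. A move of level at least $j$ has level exactly $j$ with probability $1/2$, and $\dim(V_{j+1}/V_j)=\nu+1$. Hence $\mathbf P(\Omega^c)\le2J2^{-\nu}$. Moreover, $\Omega$ is independent of $\mathbf V$.

Condition on $\Omega$ and put

$$A_j=V_j+\mathbb Fv_{j,1},\qquad B_j=V_j+\operatorname{span}(v_{j,1},\dots,v_{j,\nu}).$$

By symmetry, $V_1\subset A_1\subset B_1\subset V_2\subset\dots\subset B_J$ is a uniform flag. Given this flag, $(v_{j,2},\dots,v_{j,\nu})$ is uniform among the tuples in $B_j$ that form a basis modulo $A_j$. This conditional law does not involve $\mathbf V$.

The future can now be generated from $(A_j,B_j)_{j\le J}$ and independent randomness. Indeed, there are three kinds of moves of level $j\le J$:

- The first early move has $E_t=A_j$.
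- A later early move uses one of $v_{j,2},\dots,v_{j,\nu}$ and a subspace generated after time 0.
- A move that is not early uses only $\mathbb F^D$ and subspaces generated after time 0.

By Lemma 13, the covariance is at most $2J^2Q^{-1/2}+\mathbf P(\Omega^c)\le4J^22^{-\nu/2}$. □

### 3.4. The Lower Bound for ERM

*Proof of Theorem 4.* Put $\beta=1+1/\iota$ and

$$X=\{x\in\ell^2:|x_j|\le j^{-\beta}/2\text{ for all }j\},\qquad K(x,x')=\langle x,x'\rangle.$$

Then $\mathscr H=\{\langle w,\cdot\rangle:\|w\|\le1\}$. Discarding the coordinates of $w$ beyond $j$ causes a uniform error of at most $j^{1/2-\beta}$. The entropy of $\mathscr H$ in $C(X)$ is therefore $O(\varepsilon^{-2\iota/(2+\iota)}\log(2/\varepsilon))$ for $\varepsilon\le1$, which gives (5).

Choose $J$ with $2m\le2^J<4m$, and let $\nu=\lceil6\omega(m^3)\rceil$. Identify the additive group of $\mathbb F^D$ with $\{0,1\}^d$, where $d=\nu D=O(\omega(m^3)^3)$. Put $N=(d+1)^2$ and $\varsigma=N^{-\beta}/2$. Then $X$ contains the ball of radius $\varsigma$ in $\mathbb R^N$.

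*Features.* For $u\in\{0,1\}^d$, let

$$\phi(u)=\frac{(1,u)\otimes(1,u)}{d+1}\in\mathbb R^N,\qquad\|\phi(u)\|\le1.$$

For nonempty $I\subset\{1,\dots,d\}$, write $u_I=\sum_{i\in I}u_i$, summed over the integers. If $u$ is uniform among nonzero vectors, then $u_I$ is odd with probability at least $1/2$. So there is an odd $k_I\le d$ with $\mathbf P(u_I=k_I)\ge1/(d+1)$.

Let $w_I$ be the unit vector proportional to $(-k_I,\mathbf 1_I)^{\otimes2}-(1,0)^{\otimes2}$. The latter tensor has norm at most $(d+1)^2$, so

$$\langle w_I,\phi(u)\rangle=c_I\big((u_I-k_I)^2-1\big),\qquad c_I\ge(d+1)^{-3}.\tag{7}$$

This is nonnegative whenever $u_I$ is even. For each proper subspace $E$, fix a nonempty $I(E)$ such that $u_{I(E)}$ is even for all $u\in E$.

*The sample.* Let $u^t$ be uniform on $E_t\setminus\{0\}$. By symmetry, $u^t$ is uniform among nonzero vectors, also conditionally on $l_t$. Take independent fair bits $\zeta_t$ and signs $\epsilon_t$. Call $t$ *active* if $(\zeta_{t-1},\zeta_t)=(0,1)$. Consecutive times are never both active. Define the observations as follows.

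- If $t$ is active and $l_t\ne J$, set $z_t=(\varsigma\phi(u^t),0)$ and $z_{t+1}=(\varsigma\phi(u^t),1)$.
- If $t$ is active and $l_t=J$, set $z_t=(\varsigma w_{I(E_t)},\epsilon_t)$.
- Set every remaining observation equal to $(0,0)$.

The sequence is stationary, and $0$ is a conditional median function. For $|v|\le1$ we have $L_{1/2}(-v)+L_{1/2}(1-v)=\frac12+v_-$, where $v_-=\max\{-v,0\}$. Hence, for $f\in\mathscr H$ and uniform nonzero $u$,

$$\mathcal E_\tau(f)-\mathcal E_\tau(0)=\tfrac14(1-2^{-J})\,\mathbf E\big[f(\varsigma\phi(u))_-\big].\tag{8}$$

*Mixing.* Each $z_t$ depends only on variables at times $t-2,t-1,t$. Adjoining independent auxiliary variables does not increase the mixing coefficients. For large $m$, Lemma 14 gives

$$\alpha(k)\le4J^22^{-\nu/2}\le e^{-\omega(m^3)}\quad(3\le k\le m^3),\qquad\alpha(k)\le e^{-(k-3)/(4m)}\le e^{-\sqrt k}\quad(k>m^3).$$

Thus $\alpha(k)\le e^{-\omega(k)}$ for all $k\ge3$.

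*The minimizer.* Consider the event on which the following three conditions hold.

- Exactly one time $t^*\in\{1,\dots,m\}$ has level at least $J$.
- This time is active, with $2\le t^*\le m-2$, $l_{t^*}=J$ and $\epsilon_{t^*}=1$.
- Neither $0$ nor $m$ is active.

Its probability is

$$\frac9{128}(m-3)2^{-J}(1-2^{1-J})^{m-1},$$

which exceeds $1/100$ for large $m$.

On this event $V_J$ changes only at $t^*$, and both of its values lie in $E_{t^*}$. So all of $u^1,\dots,u^m$ lie in $E_{t^*}$. No pair of observations is cut by an end of the sample. With $I=I(E_{t^*})$, the total empirical loss of $\langle w,\cdot\rangle\in\mathscr H$ equals a constant plus

$$\varsigma\sum_{t\text{ active},\ t\ne t^*}\langle w,\phi(u^t)\rangle_-\;-\;\frac\varsigma2\langle w,w_I\rangle.$$

By (7), the sum vanishes at $w=w_I$. Hence $w_I$ is the unique minimizer over the unit ball. By (7) and (8), its excess risk is at least $\varsigma(d+1)^{-4}/8\ge\omega(m^3)^{-C_\iota}$. □

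### 3.5. ERM under Geometric Mixing

Assume now that $\alpha(k)\le e^{-ck}$. Write $\rho g=\int g\,d\rho$ and $\rho_mg=\frac1m\sum_ig(z_i)$. The constant $C$ may change from line to line.

For centered variables $\xi_i$ bounded by $M$, the Bernstein inequality of [19, Theorem 2] gives

$$\mathbf P\Big(\Big|\sum_{i=1}^m\xi_i\Big|\ge u\Big)\le2\exp\Big(-\frac{c'u^2}{mv^2+M^2+uM\log^2m}\Big).$$

Here $c'$ depends only on $c$, and $v^2=\sup_i\big(\operatorname{Var}\xi_i+2\sum_{j>i}|\operatorname{Cov}(\xi_i,\xi_j)|\big)$.

If $|g|\le M$ and $\rho g^2\le\sigma^2$, the covariances of the $g(z_i)$ at lag $k$ are at most $\min\{\sigma^2,4M^2\alpha(k)\}$. So $v^2\le C(\sigma^2\log m+M^2/m)$. For $t\ge1$, with confidence $1-2e^{-t}$,

$$|(\rho_m-\rho)g|\le C\Lambda^2\big(\sigma\sqrt{t/m}+Mt/m\big).\tag{9}$$

Below, $\phi$ is a measurable map from $Z$ to the unit ball of a separable Hilbert space, and $\Sigma=\rho(\phi\otimes\phi)$.

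**Lemma 15.** *With confidence $1-\delta$, for all $w$,*

$$\rho_m\langle w,\phi\rangle^2\le C\Lambda^2\big(\rho\langle w,\phi\rangle^2+\|w\|^2/m\big).$$

*Proof.* Put $\xi_i=(m\Sigma+I)^{-1/2}\phi(z_i)$. Then $\|\xi_i\|\le1$ and $\mathbf E\,\xi_i\otimes\xi_i\preceq I/m$. It suffices to show that $\|\sum_i\xi_i\otimes\xi_i\|\le C\Lambda^2$. By increasing finite-rank projections, we may assume finite dimension.

We use the trace method of [20] with a stopping time. Let $R=18e^2m^2/\delta$ and $k=\lceil c^{-1}\log R\rceil$. Let $S_t$ be the partial sums of $\xi_i\otimes\xi_i$ along one residue class modulo $k$, and put $W_t=\operatorname{tr}(e^{S_t}-I)$. If $\xi$ is the next vector, the Golden–Thompson inequality and $e^{\xi\otimes\xi}\preceq I+2\xi\otimes\xi$ give

$$W_{t+1}\le W_t+2+2\langle e^{S_t}-I,\ \xi\otimes\xi\rangle_{\rm HS}.$$

Let $T$ be the first time at which $W_t>R$. Before $T$, we have $\|e^{S_t}-I\|_{\rm HS}\le R$. Lemma 9 yields

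$$\mathbf EW_{(t+1)\wedge T}\le(1+2/m)\,\mathbf EW_{t\wedge T}+2+16R\alpha(k).$$

Since $R\alpha(k)\le1$, these expectations stay below $18e^2m$. So $W_t$ exceeds $R$ with probability at most $\delta/m$. With confidence $1-\delta$, every residue class therefore has $\|S_t\|\le\log(1+R)$. Sum over the $k$ classes. □

The next proposition replaces symmetrization and the contraction principle.

**Proposition 16.** *Suppose $\rho\|\phi\|^2\le\kappa^2$ with $\kappa\ge m^{-1/2}$. Let $g_w(z)=\ell(z,\langle w,\phi(z)\rangle)$, where $\ell$ is measurable, 1-Lipschitz in its second argument, and $\ell(z,0)=0$. With confidence $1-\delta$,*

$$\sup_{\|w\|\le1}|(\rho_m-\rho)g_w|\le C\Lambda^5\kappa/\sqrt m.$$

*Proof.* First suppose that $\rho\{\phi\ne0\}\le\kappa^2\le1$. We use chaining with truncation, as in [21].

Let $\varepsilon_j=2^{-j}\kappa$, and let $j_1$ be the first $j\ge0$ with $\varepsilon_j\le m^{-1/2}$. Since $\operatorname{tr}\Sigma\le\kappa^2$, Sudakov's inequality gives an $\varepsilon_j$-net of the unit ball, for the seminorm $\|\Sigma^{1/2}\cdot\|$, with at most $\exp(C4^j)$ points. Let $w_j$ be the net point assigned to $w$, with $w_0=0$.

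Consider a link $g=g_{w_j}-g_{w_{j-1}}$ with $j\le j_1$. It satisfies $\rho g^2\le9\varepsilon_j^2$. On the event of Lemma 15, it also satisfies $\rho_mg^2\le C\Lambda^2\varepsilon_j^2$. Put $M_j=2^{-j}\varepsilon_j\sqrt m$.

Apply (9) to $g\mathbf 1_{\{|g|\le M_j\}}$ with $t=C4^j\Lambda$, and take a union bound over all links. Each truncated link contributes at most $C\Lambda^3\kappa/\sqrt m$. Its discarded part contributes at most

$$(\rho_m+\rho)g^2/M_j\le C\Lambda^2\kappa/\sqrt m.$$

The remainder $g=g_w-g_{w_{j_1}}$ vanishes where $\phi=0$, and $(\rho_m+\rho)g^2\le C\Lambda^2/m$. By (9), $\rho_m\{\phi\ne0\}\le C\Lambda^3\kappa^2$. The Cauchy–Schwarz inequality then gives $(\rho_m+\rho)|g|\le C\Lambda^3\kappa/\sqrt m$. Summing over the $O(\log m)$ links, we obtain the bound $C\Lambda^4\kappa/\sqrt m$.

In general, let $i_1$ be the first $i\ge0$ with $2^{-i}\le\kappa$. Partition $Z$ into

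$$Z_i=\{2^{-i-1}<\|\phi\|\le2^{-i}\}\quad(i<i_1),\qquad Z_{i_1}=\{\|\phi\|\le2^{-i_1}\}.$$

By Markov's inequality, the first case applies to $2^i\phi\mathbf 1_{Z_i}$ and $2^i\ell(z,2^{-i}\cdot)$, with $\min\{1,2^{i+1}\kappa\}$ in place of $\kappa$. After rescaling, each of these $O(\log m)$ sets contributes at most $C\Lambda^4\kappa/\sqrt m$. Dividing $\delta$ among the events changes only $C$. □

*Proof of Theorem 6.* For (i), apply Proposition 16 with $\phi(z)=K_x$, $\kappa=1$ and $\ell(z,u)=L_\tau(y-u)-L_\tau(y)$.

For (ii), write $f^*=f_{\tau,\rho}$ and $\mathcal D(f)=\mathcal E_\tau(f)-\mathcal E_\tau(f^*)$. By [12, Theorem 2.7], every $f:X\to[-1,1]$ satisfies

$$\|f-f^*\|_{L^r_{\rho_X}}\le C\,\mathcal D(f)^{1/q}.\tag{10}$$

Since $|f-f^*|\le2$, it follows that $\|f-f^*\|^2_{L^2_{\rho_X}}\le C\mathcal D(f)^\theta$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_K=\int K_x\otimes K_x\,d\rho_X$. The set $\mathscr H$ contains a $j$-dimensional $L^2_{\rho_X}$ ball of radius $\sqrt{\lambda_j}$, hence $2^j$ points separated by $\sqrt{\lambda_j}/2$. The law of large numbers and (5) imply $\lambda_j\le Cj^{-2/\iota}$.

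Put $\varepsilon=m^{-q\vartheta}$, $\mu=\varepsilon^\theta$, $A=I+\Sigma_K/\mu$ and $\phi(z)=A^{-1/2}K_x$. Then

$$\rho\|\phi\|^2\le\sum_j\min\{\lambda_j,\mu\}\le C\mu^{1-\iota/2}=Cm\varepsilon^2.$$

Since $\varepsilon\ge1/m$, Proposition 16 applies with $\kappa=C\sqrt m\,\varepsilon$.

Let $t\ge1$. If $f\in\mathscr H$ and $\mathcal D(f)\le t\varepsilon$, then $\|A^{1/2}(f-f^*)\|_K\le R:=C\sqrt t$. Take

$$\ell(z,u)=R^{-1}\big[L_\tau(y-f^*(x)-Ru)-L_\tau(y-f^*(x))\big].$$

With confidence $1-\delta$, the empirical excess error of every such $f$ differs from $\mathcal D(f)$ by at most $C\Lambda^5\sqrt t\,\varepsilon$. This is less than $t\varepsilon$ when $t=C'\Lambda^{10}$ and $C'$ is large.

If $\mathcal D(f_{\mathbf z})>t\varepsilon$, the segment from $f^*$ to $f_{\mathbf z}$ contains a function with $\mathcal D(f)=t\varepsilon$. By convexity, its empirical excess error is nonpositive, which is a contradiction. Thus $\mathcal D(f_{\mathbf z})\le C'\Lambda^{10}m^{-q\vartheta}$, and (10) completes the proof. □

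## 4. Further Discussions

For kernel balls, the answer to the question in [1] depends on the speed of mixing. Geometric strong mixing preserves the rates of ERM up to logarithms. Without a noise condition, no polynomial mixing rate guarantees a polynomial learning rate for ERM, although the online scheme has one.

Theorem 2 extends to every convex loss that is 1-Lipschitz in $f(x)$, including the hinge and $\varepsilon$-insensitive losses. Convolve the loss with the logistic density $L''_{\tau,h}$. The second derivative of the result is a mixture of translates of this density, with total mass at most 2. The proofs of Lemma 11 and Proposition 12 then apply unchanged.

Three questions remain open here.

1. For a fixed finite $s$, we have not determined the minimax index. It lies between $s/(2s+2)$ and $1/2$.
2. The distributions in Theorem 4 do not satisfy Definition 5. We have not determined the best rates under that noise condition together with polynomial mixing.
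3. Theorem 4 concerns the constrained scheme (1). We do not know the exact rate of the penalized scheme under polynomial mixing.

## References

[1] D.-H. Xiang, "ERM scheme for quantile regression," *Abstract and Applied Analysis*, vol. 2013, Article ID 148490, 2013.

[2] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Annals of Probability*, vol. 22, pp. 94–116, 1994.

[3] A. Agarwal and J. C. Duchi, "The generalization ability of online algorithms for dependent data," *IEEE Transactions on Information Theory*, vol. 59, pp. 573–587, 2013.

[4] H. Dehling, "A note on a theorem of Berkes and Philipp," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, vol. 62, pp. 39–42, 1983.

[5] H. Sun and Q. Wu, "Regularized least square regression with dependent samples," *Advances in Computational Mathematics*, vol. 32, pp. 175–189, 2010.

[6] I. Steinwart and A. Christmann, "Fast learning from non-i.i.d. observations," *Advances in Neural Information Processing Systems*, vol. 22, 2009.

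[7] H. Hang and I. Steinwart, "Fast learning from α-mixing observations," *Journal of Multivariate Analysis*, vol. 127, pp. 184–199, 2014.

[8] "The empirical process of strongly mixing data," arXiv:2612.26461, 2026.

[9] I. Steinwart, D. Hush, and C. Scovel, "Learning from dependent observations," *Journal of Multivariate Analysis*, vol. 100, pp. 175–194, 2009.

[10] S. Zheng, "Gradient descent algorithms for quantile regression with smooth approximation," *International Journal of Machine Learning and Cybernetics*, vol. 2, pp. 191–207, 2011.

[11] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *Journal of Machine Learning Research*, vol. 11, pp. 2635–2670, 2010.

[12] I. Steinwart and A. Christmann, "Estimating conditional quantiles with the help of the pinball loss," *Bernoulli*, vol. 17, pp. 211–225, 2011.

[13] H. Dehling and W. Philipp, "Almost sure invariance principles for weakly dependent vector-valued random variables," *Annals of Probability*, vol. 10, pp. 689–701, 1982.

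[14] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: stability of stochastic gradient descent," *Proceedings of ICML*, 2016.

[15] S. Shalev-Shwartz, O. Shamir, and K. Sridharan, "Learning kernel-based halfspaces with the 0-1 loss," *SIAM Journal on Computing*, vol. 40, pp. 1623–1646, 2011.

[16] M. T. Jury, "Reproducing kernels, de Branges–Rovnyak spaces, and norms of weighted composition operators," *Proceedings of the American Mathematical Society*, vol. 135, pp. 3669–3675, 2007.

[17] Y. Dikstein and I. Dinur, "Agreement testing theorems on layered set systems," *Proceedings of FOCS*, 2019.

[18] A. E. Brouwer, A. M. Cohen, and A. Neumaier, *Distance-Regular Graphs*, Springer, Berlin, 1989.

[19] F. Merlevède, M. Peligrad, and E. Rio, "Bernstein inequality and moderate deviations under strong mixing conditions," *High Dimensional Probability V*, IMS Collections, pp. 273–292, 2009.

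[20] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Transactions on Information Theory*, vol. 48, pp. 569–579, 2002.

[21] M. Ossiander, "A central limit theorem under metric entropy with $L_2$ bracketing," *Annals of Probability*, vol. 15, pp. 897–919, 1987.
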